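\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\hz}{\widehat{z}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\argmax}{arg\,max}

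\title{Near-Optimal Wasserstein Distributionally Robust\\ Multiclass Classification in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multiclass classification when an adversary with a Wasserstein budget alters features and labels, both in the training set and at test time. Distributionally robust support vector machines (SVMs) minimize a convex upper bound on the worst-case misclassification probability. We approximate the minimum of that probability itself. The $C$ classes may be arbitrary log-concave distributions, and transport may be priced by any $\ell_p$-norm plus a label flipping cost. Our algorithm runs in polynomial time and returns a one-vs-one linear classifier. Up to an arbitrarily small additive term, its worst-case error is at most $O(\log C)$ times that of the best classifier with convex decision regions. The ratio does not depend on the dimension, the norm, the radius, or the class proportions. It is a universal constant when the training budget is smaller than the test budget by a factor $\log C$. The main step shows that moving \emph{every} training point by a $\Theta(1/\log C)$ fraction of the margin, in the presence of outliers, adds no term to the error bound. We also prove that the form of the output matters: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method that returns one linear score per class, such as the Crammer-Singer SVM, has the same guarantee.
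\end{abstract}

\section{Introduction}

Data used to train a classifier is rarely an exact sample of the population of interest. Sensors drift, measurements are quantized, and some labels are wrong. The same effects recur after deployment. A Wasserstein ball describes them with a single budget, which can be spent on small displacements of all points, large displacements of a few, or changes of labels. Wasserstein distributionally robust optimization (DRO) seeks the model whose worst risk over such a ball is smallest \cite{MEK,SKM}.

Ibrahim, Rozas and Gebraeel \cite{IRG} carried this approach to multiclass problems with uncertain features and labels. They showed that the worst-case Crammer-Singer loss \cite{CS} can be minimized by a convex program, and they compared the resulting model, the WDR-MSVM, with one-vs-all models in experiments. The Crammer-Singer loss stands in for the misclassification probability, and its minimum can be much larger than the best achievable error. This leaves the question that motivates such models: \emph{given data with corrupted features and labels, can one efficiently find a classifier whose worst-case error is close to the best possible?}

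Some assumption on the population is needed, because even two classes with noisy labels are hard to learn in general \cite{Daniely,Tiegel}. A standard assumption is log-concavity. Known algorithms for log-concave data tolerate a small fraction of arbitrary examples, but they use the fact that the other examples are exact \cite{ABL,DKS,DIM,DKM}. They typically restrict attention to a thin region near the current decision boundary and rely on the distribution inside it. A Wasserstein adversary may leave no example exact. Through small displacements it can also choose which examples fall in that region.

We answer the question for log-concave classes. The paper makes three contributions.
\begin{enumerate}[i.]
\item We give a polynomial-time algorithm that approximates the optimal worst-case error within a factor $O(1+(\eps'/\eps)\log C)$, where $\eps'$ and $\eps$ are the training and test budgets (Thm.~\ref{thm:main}). The result covers every $\ell_p$-norm. We know of no earlier ratio for this problem that is independent of both the dimension and the optimal value, even for $C=2$.
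\item We derive this from a stronger statement about margins (Thm.~\ref{thm:margin}), which allows outliers together with a displacement of every training point. The proof has two main ingredients.
\begin{enumerate}[1.]
\item A convex test detects outliers in the presence of bounded displacements, without knowing any covariance matrix.
\item A charging argument shows that the adversary can control the points near a boundary only where the density falls steeply, and that few clean points are then misclassified.
\end{enumerate}
\item We show that the guarantee is NP-hard to achieve with one linear score per class (Thm.~\ref{thm:hard}). This separates one-vs-one models from the Crammer-Singer and one-vs-all models.
\end{enumerate}
The proofs are in Appendix A. Appendix B treats running time and numerical precision.

\section{Related Work}

Convex reformulations of Wasserstein DRO are developed in \cite{MEK,SKM}. They are extended to the multiclass SVM in \cite{IRG}, and to private federated multiclass training in \cite{HIG}. Generalization bounds such as \cite{LM} do not address the cost of minimizing a nonconvex robust risk. For binary linear classifiers, Ho-Nguyen and Wright \cite{HW} relate the worst-case misclassification probability to margins and to the ramp loss. Our Lemma~\ref{lem:risk} is an elementary form of that relation. Training data that suffers both local displacements and outliers is studied in \cite{NGS1,NGS2,PP}, for DRO with regular losses and for mean and distribution estimation.

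For halfspaces, constant-factor guarantees under adversarial examples go back to Awasthi, Balcan and Long \cite{ABL}, who treat homogeneous halfspaces and isotropic log-concave features. General halfspaces are handled for Gaussian features in \cite{DKS}, and for log-concave features with label noise in \cite{Zheng}. For $C$ classes with label noise, Diakonikolas, Iakovidis and Ma \cite{DIM} use a one-vs-one classifier to reach error $\widetilde O(C^{3/2}\sqrt{\mathrm{opt}})$ under Gaussian features. The closest result to ours is that of Diakonikolas, Kane and Ma \cite{DKM}, who reach $\widetilde O(C\cdot\mathrm{opt})$ in polynomial time under log-concave features. Under additional concentration and large-margin conditions, outliers are treated in \cite{Shen,AZ}. The noise models of these works leave most feature vectors untouched, and their objective is the nominal error.

We borrow several ideas. Removing points in proportion to an outlier score is the filtering method of \cite{DKKLMS}, and alternating it with model fitting appears in \cite{Sever}. The use of a Poincar\'e inequality to certify moment bounds is due to \cite{KSS}. Choosing a removal with probability inversely proportional to its cost is Pitt's rule for weighted vertex cover \cite{Pitt}. Our dimension-free constants rely on Letwin's bound for quadratic forms \cite{Letwin}. Up to its constant, that bound also follows from the Kannan-Lov\'asz-Simonovits inequality \cite{BKL}. The hardness proof adapts a reduction of \cite{ABSS}.

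\section{Problem Setup and Preliminaries}

\textbf{Multiclass Classification:} An example is a pair $(x,y)\in\R^P\times[C]$, with $C\ge2$, drawn from an unknown distribution $\PP$. Throughout, $\|\cdot\|$ is the $\ell_p$-norm for a fixed rational $p\ge1$ or for $p=\infty$, and $\|\cdot\|_*$ is its dual. An affine function $a$ is \emph{normalized} if $\|\nabla a\|_*\le1$. A classifier is a map $H:\R^P\to[C]\cup\{\bot\}$, and the output $\bot$ counts as an error.

Let $\mathcal H$ be the set of classifiers whose regions $\{H=c\}$, $c\in[C]$, are convex Borel sets. It contains two familiar families.
\begin{itemize}
\item A \emph{score classifier} is $H(x)=\argmax_c(\mathbf Mx+\mathbf b)_c$, with ties going to the smallest index. Linear Crammer-Singer and one-vs-all models have this form.
\item A \emph{one-vs-one (OVO) classifier} is given by affine functions $a_{ij}=-a_{ji}$. It returns $i$ if $a_{ij}(x)>0$ for all $j\ne i$, and $\bot$ if there is no such $i$. Replacing $\bot$ by a majority vote can only lower its error.
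\end{itemize}
The \emph{margin error} of $H$ at scale $r>0$ is
\[
\err_r(H)=\PP\big(\dist(x,\{H\ne y\})<r\big).
\]

\subsection{Wasserstein Distributionally Robust Optimization}
As in \cite{SKM,IRG}, let $W$ be the type-1 Wasserstein distance for the cost
\[
d\big((x,y),(x',y')\big)=\|x-x'\|+\kappa\mathbf 1_{\{y\ne y'\}},\qquad \kappa\in(0,\infty].
\]
Thus $W(\QQ,\QQ')$ is the least expected cost of a coupling of $\QQ$ and $\QQ'$.

\begin{definition}
For $\eps>0$, the \emph{worst-case error} of $H$ and its optimal value are
\[
\Risk_\eps(H)=\sup_{\QQ:\,W(\QQ,\PP)\le\eps}\QQ\big(H(x)\ne y\big),\qquad \OPT_\eps=\inf_{H\in\mathcal H}\Risk_\eps(H).
\]
\end{definition}

\begin{definition}
A \emph{clean sample} $(x_n,y_n)_{n\in[N]}$ is drawn i.i.d.\ from $\PP$. An adversary inspects it and gives the learner a \emph{training set} $(\hx_n,\hy_n)_{n\in[N]}$ with rational coordinates. The training set is \emph{$\eps'$-corrupted} if the two empirical distributions are within distance $\eps'$ in $W$.
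\end{definition}

\begin{lemma}\label{lem:risk}
Every $H\in\mathcal H$ has the following properties.
\begin{enumerate}[i.]
\item $\Risk_\eps(H)\le\err_r(H)+\eps/r+\eps/\kappa$ for all $r>0$.
\item If $\Risk_\eps(H)<J\le1$, then $\err_{\eps/J}(H)\le J$ and $\eps/\kappa\le J$.
\end{enumerate}
\end{lemma}

\subsection{Log-Concave Measures}
A finite measure is \emph{log-concave} if it has a log-concave density on an affine subspace. We write $z=(x,1)\in\R^{P+1}$. For symmetric $A$ and $\Sigma\succeq0$, put $\|A\|_\Sigma^2=\tr(A\Sigma A\Sigma)$. This quantity is nondecreasing in $\Sigma$ for the semidefinite order.

\begin{definition}
A distribution of $x$ with $\Sigma=\E zz^\T$ is \emph{$\beta$-regular} if $\Var(z^\T Az)\le\beta\|A\|_\Sigma^2$ for all symmetric $A$.
\end{definition}

\begin{lemma}[\cite{Prekopa,CW,Letwin}]\label{lem:lc}
There is a universal $c_1\ge1$ such that every log-concave probability measure $\nu$ satisfies the following.
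\begin{enumerate}[i.]
\item If $h(x,t)$ is bounded and jointly log-concave, then $t\mapsto\int h(x,t)\,d\nu(x)$ is log-concave.
\item $\nu\big(|f|\le s\|f\|_{L^2(\nu)}\big)\le c_1s$ for all $s>0$ and all affine $f$ with $\|f\|_{L^2(\nu)}>0$.
\item $\nu$ is $16$-regular.
\end{enumerate}
\end{lemma}

\section{Near-Optimal Wasserstein Robust Classification}

\textbf{Worst-Case Error:} We make one assumption on the population.

\begin{assumption}\label{as}
For every class $c$ of positive probability, the law $\PP_c$ of $x$ given $y=c$ is log-concave.
\end{assumption}

The classes may overlap, and their means, covariances and proportions are unrestricted. Below, $K$ denotes a universal constant and $N_0$ a fixed polynomial in $P$, $C$, $1/\delta$ and $\log(1/\alpha)$, where $\delta,\alpha\in(0,1/2)$. Polynomial time means polynomial in these quantities and in the length of the input.

\begin{theorem}\label{thm:main}
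Let Asm.~\ref{as} hold. There is a randomized polynomial-time algorithm that, given $\eps,\eps',\delta,\alpha$ and an $\eps'$-corrupted training set of size $N\ge N_0$, returns an OVO classifier $\widehat H$ such that, with probability at least $1-\alpha$,
\[
\Risk_\eps(\widehat H)\le K\Big(1+\frac{\eps'}{\eps}\log C\Big)\,(\OPT_\eps+\delta).
\]
\end{theorem}

\textbf{Margin Error:} Thm.~\ref{thm:main} follows from a result in which the total displacement is not limited by a type-1 budget. Set
\begin{equation}\label{eq:param}
k=5+\lceil\log_2C\rceil,\qquad t_0=8k+11,\qquad t_1=16k+15,\qquad L=16k+18,\qquad \zeta=\delta/C^2 .
\end{equation}
Alg.~\ref{alg} below returns an OVO classifier $\widehat H$ together with the fraction $\Lambda$ of the training weight that it has discarded.

\begin{theorem}\label{thm:margin}
Let Asm.~\ref{as} hold, and fix $r>0$, $\eta\ge0$ and $N\ge N_0$. Suppose that all but at most $\eta N$ indices satisfy
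\[
\hy_n=y_n\qquad\text{and}\qquad\|\hx_n-x_n\|\le r/L .
\]
Run Alg.~\ref{alg} independently $\lceil\log_2(2/\alpha)\rceil$ times, and keep the run with the smallest $\Lambda$. This takes polynomial time and does not require $\eta$. With probability at least $1-\alpha$,
\[
\err_{r/2}(\widehat H)\le\eta+2\Lambda+\delta\qquad\text{and}\qquad\Lambda\le K\Big(\inf_{H\in\mathcal H}\err_r(H)+\eta+\delta\Big).
\]
\end{theorem}

\begin{remark}
The displacements contribute no term to these bounds. For $p=\infty$, the adversary may change every coordinate of every point by $\Theta(r/\log C)$, for instance by rounding it to a grid. One could try to turn displacements into outliers by adding Gaussian noise of scale $\sigma$ to the data. That approach needs $\sigma$ to exceed the Euclidean length $r\sqrt P/L$ of the displacements, which destroys the margin in high dimension.
\end{remark}

\begin{remark}
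To compare with \cite{DIM,DKM}, let $x$ be isotropic and log-concave, with arbitrary labels, and let a score classifier $H^*$ have error $\mathrm{opt}$. The law of $(x,H^*(x))$ satisfies Asm.~\ref{as}, and $\err_r(H^*)=O(C^2r)$ under that law for $p=2$. Taking $r=\delta/C^2$ and $\eta=\mathrm{opt}+\delta$ gives error $O(\mathrm{opt}+\delta)$. The factor $\log C$ in Thm.~\ref{thm:main} therefore comes only from displaced training features.
\end{remark}

\textbf{Limits of Score Classifiers:} The OVO form of the output cannot be replaced by the form used in the WDR-MSVM, whatever loss is used for training.

\begin{theorem}\label{thm:hard}
Fix $p$ and any constant $K$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm that always returns a score classifier has the guarantee of Thm.~\ref{thm:main}. This remains true if $\OPT_\eps$ is the infimum over score classifiers only, $\kappa=1$, and the only corruption is rounding with $\eps'\le\eps/\log C$.
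\end{theorem}

\textbf{Solution Algorithm:} Rescale the features so that $r=L$. The permitted displacement is then $1$. The algorithm keeps a set of \emph{active} indices. For each class $c$ it also keeps a function $D_c$, which is the maximum of $0$ and finitely many normalized affine functions. An active index has weight
\[
\omega_n=N^{-1}\exp\big(-D_{\hy_n}(\hx_n)\big),
\]
and a deleted index has weight $0$. Multiplication by $e^{-D_c}$ preserves log-concavity. Moreover, a permitted displacement changes $e^{-D_c}$ by a factor of at most $e$, however many affine pieces $D_c$ has.

Pairs of classes are processed one at a time. Given a pair $i<j$ and a normalized affine function $a$, put $a_i=a$ and $a_j=-a$. For $c\in\{i,j\}$ and $t\in\R$, define
\[
h_{c,t}(x)=\big(e^{-D_c(x)}-e^{a_c(x)-t}\big)_+,\qquad m_c(t)=\frac1N\sum_{n\text{ active},\ \hy_n=c}h_{c,t}(\hx_n).
\]
The operation $\Cut(c,t)$ replaces $D_c$ by $\max\{D_c,\,t-a_c\}$. It lowers $e^{-D_c}$ by $h_{c,t}$, and so it removes weight exactly $m_c(t)$. To \emph{close} the pair means to perform $\Cut(i,t_0)$ and $\Cut(j,t_0)$ and to record $a_{ij}=a$.

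When $m_c(t_1)>0$, let $\pi_c$ be the probability vector on the active indices with label $c$ that is proportional to $h_{c,t_1}(\hx_n)$. Let $\bar x_c$ be the mean of $\hx_n$ under $\pi_c$. Define the \emph{steepness}
\[
\Gamma_c=m_c(t_1+4)/m_c(t_1)\ge1 .
\]
The function $a$ is obtained from a weighted binary SVM with a smoothed hinge loss, whose normalized dual variables are $\pi_i$ and $\pi_j$.

\begin{lemma}\label{lem:svm}
In polynomial time one can find a normalized affine $a$ and certify one of the following.
\begin{enumerate}[(a)]
\item $m_i(t_0)+m_j(t_0)\le4\zeta$.
\item Both $m_i(t_0)$ and $m_j(t_0)$ are at least $\zeta$, they are within a factor $2$ of each other, and $\|\bar x_i-\bar x_j\|\le2t_1+2$.
\end{enumerate}
\end{lemma}

In case (b) the two means are too close to come from classes separated with margin $L$. The next lemma checks whether a few distant outliers could be the cause.

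\begin{lemma}\label{lem:test}
There is a polynomial-time test whose input is a number $V\ge1$ and a probability vector $\pi$ on points $\hx_n$. It either accepts, or rejects and returns a probability vector $g$ supported within the support of $\pi$.
\begin{enumerate}[i.]
\item If it accepts, then every normalized affine $f$ satisfies $\E_\pi f^2\le640V(\E_\pi|f|)^2+81$.
\item Suppose it rejects. Let $\mathcal G$ be a set of indices with $\pi(\mathcal G)\ge1/2$. If there are points $x_n$, $n\in\mathcal G$, with $\|x_n-\hx_n\|\le1$ whose distribution under $\pi(\cdot\mid\mathcal G)$ is $(V/16)$-regular, then $g(\mathcal G)\le1/10$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[ht]
\caption{Pairwise SVMs with Random Cuts}\label{alg}
\textbf{Input}: training set, $r$, $\delta$\\
\textbf{Parameter}: the values in \eqref{eq:param}, and universal constants $K_0$ and $\theta$ fixed in Appendix A\\
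\textbf{Output}: the OVO classifier $(a_{ij})$ in the original units, and $\Lambda=1-\sum_n\omega_n$
\begin{algorithmic}[1]
\STATE Multiply all features by $L/r$. Make all indices active, and set $D_c\equiv0$ for all $c$.
\FOR{each pair $i<j$}
\WHILE{the pair is not closed}
\STATE Compute $a$ by Lemma~\ref{lem:svm}.
\IF{case (a) is certified}
\STATE Close the pair.
\ELSE
\STATE Give the move ``close the pair'' the rate $1/(m_i(t_0)+m_j(t_0))$.
\STATE For $c\in\{i,j\}$ and $t\in\{t_1,t_1+4\}$, give the move $\Cut(c,t)$ the rate $1/m_c(t)$.
\STATE For $c\in\{i,j\}$, run the test of Lemma~\ref{lem:test} on $\pi_c$ with $V_c=16K_0\Gamma_c^5$.
\STATE If a test rejects, take $g$ from one such test. For each $n$ with $g_n>0$, give the move ``delete $n$'' the rate $\theta g_n/(6\omega_n)$.
\STATE Perform one move, chosen with probability proportional to its rate.
\ENDIF
\ENDWHILE
\ENDFOR
\end{algorithmic}
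\end{algorithm}

\begin{remark}
The analysis shows that one of three things happens in each random round. A cut may remove corruption in proportion to the weight it removes. The deletions may fall mostly on corrupted points. Otherwise, some $\pi_c$ contains a fraction $\Omega(\Gamma_c^{-5})$ of corrupted points and $\Gamma_c$ is large. This last case is the one in which displacements let the adversary select the support vectors. Log-concavity then forces the clean mass to shrink by a factor $(12/\Gamma_c)^k$ between the levels $t_1$ and $t_0$. Closing the pair costs only $O(1/C)$ times the corruption in class $c$, which is affordable for all $C-1$ pairs containing $c$.
\end{remark}

\section{Conclusions and Future Work}
For log-concave classes, the optimal worst-case error over a Wasserstein ball can be approximated in polynomial time, with a dimension-free ratio, from training data that is itself corrupted in Wasserstein distance. Pairwise SVMs achieve this guarantee, while it is NP-hard for score classifiers. The results are theoretical. The constants and the degrees of the polynomials are large, and we report no experiments. We do not know whether the factor $\log C$ can be removed when $\eps'=\eps$. Extensions to kernel classifiers, and to norms given only by an oracle, also remain open.

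\section{Appendix A: Proofs of Theoretical Results}

In the proofs of Lemmas~\ref{lem:svm} and \ref{lem:test}, $R\ge t_1$ is an upper bound on all $\|\hx_n\|$ after rescaling.

\subsection{Proof of Lemma \ref{lem:risk}}
\begin{proof}
i. Couple $\PP$ and $\QQ$ at cost at most $\eps$. The label changes with probability at most $\eps/\kappa$. The features move by $r$ or more with probability at most $\eps/r$. Outside these two events, an error under $\QQ$ requires a margin error under $\PP$.

ii. Suppose $\err_{\eps/J}(H)>J$. Then we can move a mass $J$ of points, each by less than $\eps/J$, to locations where they are misclassified. The destinations can be chosen measurably from countable dense subsets of the sets $\{H\ne c\}$. The cost is at most $\eps$, which contradicts $\Risk_\eps(H)<J$. If $\eps/\kappa>J$, we reach the same contradiction by giving a mass $J$ of points a label different from $H(x)$.
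\end{proof}

\subsection{Proof of Lemma \ref{lem:lc}}
\begin{proof}
Part i is Pr\'ekopa's theorem on marginals \cite{Prekopa}, and Part ii is the Carbery-Wright inequality in degree one \cite{CW}. Both are applied on the affine hull of the support.

For Part iii, \cite[Thm.~1.2]{Letwin} states that $\Var(X^\T B_0X)\le8\tr(B_0^2)$ for every isotropic log-concave $X$ and symmetric $B_0$. Write $z=T(X,1)$ for such an $X$, so that $\Sigma=TT^\T$. Let $B=T^\T AT$ have upper left block $B_0$ and off-diagonal column $b$. Then
\[
\Var(z^\T Az)\le2\Var(X^\T B_0X)+2\Var(2b^\T X)\le16\tr(B_0^2)+8\|b\|_2^2\le16\tr(B^2)=16\|A\|_\Sigma^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:svm}}
\begin{proof}
Let $\mathcal A$ be the set of functions $w^\T x+b$ with $\|w\|_*\le1$ and $|b|\le R$. Let $\varphi(s)=s_+-1+e^{-s_+}$. This function is convex, and its derivative $1-e^{-s_+}$ is $1$-Lipschitz. For $\lambda\in[0,1]$, put $F_\lambda=\lambda\ell_i+(1-\lambda)\ell_j$, where
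\[
\ell_c(a)=\sum_{\hy_n=c}\omega_n\,\varphi\big(t_1-D_c(\hx_n)-a_c(\hx_n)\big)\in[0,3R]\qquad(a\in\mathcal A).
\]
Let $\chi(a)=m_i(t_0)-m_j(t_0)$ and $\xi=\zeta^2/(64R^2)$. We first find $\lambda$ and a $\xi$-minimizer $a$ of $F_\lambda$ over $\mathcal A$ with $|\chi(a)|\le\zeta$.

The constant $-t_1$ minimizes $F_0$ and has $\chi\ge0$. The constant $t_1$ minimizes $F_1$ and has $\chi\le0$. Bisect on $\lambda$, computing a $(\xi/2)$-minimizer at each step. This gives values $\lambda,\lambda'$ with $|\lambda-\lambda'|\le\xi/(12R)$ whose computed minimizers have $\chi\ge0$ and $\chi\le0$, respectively. Since $|F_\lambda-F_{\lambda'}|\le\xi/4$, both are $\xi$-minimizers of $F_\lambda$. By convexity, so is every point of the segment joining them. Along this segment, parametrized by $[0,1]$, the function $\chi$ is $4R$-Lipschitz. A second bisection therefore finds the required $a$.

If $m_i(t_0)+m_j(t_0)\le4\zeta$, case (a) holds. We show that case (b) holds whenever this sum is at least $3\zeta$. Both terms are then at least $\zeta$, and they are within a factor $2$. Also $m_c(t_1)\ge m_c(t_0)\ge\zeta$.

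Suppose that $\|\bar x_i-\bar x_j\|>2t_1+2$. Take a norming functional of $\bar x_i-\bar x_j$ and center it at the midpoint of the two means. This gives $a'\in\mathcal A$ with $a'_c(\bar x_c)>t_1+1$ for both $c$. On the support of $\pi_c$ we have $a_c<t_1-D_c\le t_1$, so $(a'_c-a_c)(\bar x_c)>1$. For active $n$ with label $c$,
\[
\omega_n\varphi'\big(t_1-D_c(\hx_n)-a_c(\hx_n)\big)=h_{c,t_1}(\hx_n)/N .
\]
Hence the derivative of $\ell_c$ in the direction $a'-a$ is $-m_c(t_1)(a'_c-a_c)(\bar x_c)\le-\zeta$. Since $|a'-a|\le4R$ on the data,
\[
F_\lambda\big(a+s(a'-a)\big)\le F_\lambda(a)-s\zeta+8R^2s^2\qquad(0\le s\le1).
\]
At $s=\zeta/(16R^2)$ the decrease is $2\xi$, a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:test}}
\begin{proof}
\emph{Second moments of displacements.} Define a set of $P\times P$ matrices by
\[
\mathcal K=\begin{cases}\{\Delta\succeq0:\ \|\diag\Delta\|_{p/2}\le1\},&p\ge2,\\[2pt]
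\{\Delta:\ 0\preceq\Delta\preceq\diag(d)\text{ for some }d\ge0\text{ with }\|d\|_{p/(2-p)}\le1\},&p<2.\end{cases}
\]
It is convex, and it contains $\Delta'$ whenever $0\preceq\Delta'\preceq\Delta\in\mathcal K$. It also satisfies
\begin{equation}\label{eq:K}
vv^\T\in\mathcal K\ \text{ if }\|v\|\le1,\qquad w^\T\Delta w\le\|w\|_*^2\ \text{ if }\Delta\in\mathcal K .
\end{equation}
For $p\ge2$, the first claim is immediate. The second follows from $w^\T\Delta w\le(\sum_l|w_l|\Delta_{ll}^{1/2})^2$ and H\"older's inequality. For $p<2$, the first claim follows from $(w^\T v)^2\le\sum_l|v_l|^p\cdot\sum_lw_l^2|v_l|^{2-p}$, and the second is H\"older's inequality applied to $\sum_ld_lw_l^2$. Averaging over the coordinate vectors shows that $I/P\in\mathcal K$. When needed, we pad $P\times P$ matrices with a zero last row and column.

\emph{The test.} Let $\hz_n=(\hx_n,1)$ and $S=\sum_n\pi_n\hz_n\hz_n^\T+I/P$, which is positive definite. For a vector $q\ge0$, let $\vartheta(q)$ be the infimum of all $t\ge\sum_nq_n$ for which there are symmetric matrices $E_n$ and $P\times P$ matrices $\Delta_n\succeq0$ with
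\begin{equation}\label{eq:sdp}
\hz_n\hz_n^\T\preceq4S+E_n+\Delta_n\ \ \forall n,\qquad
\sum_nq_n\tr(AE_n)^2\le tV\|A\|_S^2\ \ \forall A=A^\T,\qquad
\sum_nq_n\Delta_n\in2t\mathcal K .
\end{equation}
The choice $E_n=\hz_n\hz_n^\T$ and $\Delta_n=0$ shows that $\vartheta$ is finite. It is positively homogeneous and monotone. It is also subadditive: given solutions for $q$ and $q'$, average their $n$th matrices with weights $q_n$ and $q'_n$, and apply Jensen's inequality. Thus $q\mapsto\vartheta(|q|)$ is a norm. Approximate linear optimization over its dual ball (Appendix B) gives $\psi\ge0$ with
\[
\psi^\T q\le\vartheta(q)\ \text{ for all }q\ge0,\qquad \psi^\T\pi\ge\tfrac34\vartheta(\pi).
\]
Compare $\psi^\T\pi$ with $11$, to accuracy $1$. In this way the test either rejects and has $\psi^\T\pi\ge10$, or accepts and has $\vartheta(\pi)<20$. On rejection it returns $g_n=\psi_n\pi_n/\psi^\T\pi$.

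\emph{Part i.} Take a solution of \eqref{eq:sdp} with $q=\pi$ and $t=20$. Write $f(x)=v^\T z$ and $\sigma^2=\E_\pi f^2$. By \eqref{eq:K}, $\|vv^\T\|_S=v^\T Sv\le\sigma^2+1$. Therefore
\[
f(\hx_n)^2\le4(\sigma^2+1)+v^\T E_nv+v^\T\Delta_nv,\qquad \E_\pi(v^\T E_nv)^2\le20V(\sigma^2+1)^2,\qquad\E_\pi v^\T\Delta_nv\le40 .
\]
Let $\lambda=320V$. The event $\{|f|>\lambda\E_\pi|f|\}$ has probability at most $1/\lambda$. Splitting $\E_\pi f^2$ along this event and using Cauchy-Schwarz gives
\[
\sigma^2\le\lambda(\E_\pi|f|)^2+\Big(\frac4\lambda+\sqrt{\frac{20V}\lambda}\Big)(\sigma^2+1)+40\le\lambda(\E_\pi|f|)^2+\frac{\sigma^2+1}2+40 .
\]
This rearranges to the claim.

\emph{Part ii.} All expectations in this part are under $\pi(\cdot\mid\mathcal G)$. The second moment $\Sigma$ of $z_n=(x_n,1)$ need not be bounded by a multiple of $S$, because displacements can flatten the data. We therefore use the least-squares regression $z^\circ_n=Tz_n$ of $\hz_n$ on $z_n$, with residual $\rho_n=\hz_n-z_n^\circ$. The vector $\rho_n$ is also the residual of $\hz_n-z_n$, so its last coordinate is zero. Orthogonality gives
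\[
\Sigma^\circ:=\E z_n^\circ z_n^{\circ\T}\preceq\E\hz_n\hz_n^\T\preceq2S,\qquad
\E\rho_n\rho_n^\T\preceq\E(\hz_n-z_n)(\hz_n-z_n)^\T\in\mathcal K .
\]
Regularity passes to linear images:
\[
\Var(z_n^{\circ\T}Az_n^\circ)\le\tfrac V{16}\|T^\T AT\|_\Sigma^2=\tfrac V{16}\|A\|^2_{\Sigma^\circ}\le\tfrac V4\|A\|_S^2 .
\]
For $n\in\mathcal G$, put $E_n=2(z_n^\circ z_n^{\circ\T}-\Sigma^\circ)$ and $\Delta_n=2\rho_n\rho_n^\T$. For all other $n$, put $E_n=\hz_n\hz_n^\T$ and $\Delta_n=0$. Since $\hz_n\hz_n^\T\preceq2z_n^\circ z_n^{\circ\T}+2\rho_n\rho_n^\T$, these matrices satisfy \eqref{eq:sdp} with $q=\pi\mathbf 1_{\mathcal G}$ and $t=1$. Hence $\sum_{n\in\mathcal G}\psi_n\pi_n\le1$, and so $g(\mathcal G)\le1/10$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:margin}}
We work in the rescaled units, where $r=L$. Classes of probability zero are given empty cores below.

\textbf{Step 1: Cores.} Fix $H^*\in\mathcal H$ whose margin error is within $\delta$ of the infimum. Put $M_0=\sqrt{(P+1)/\delta}$. The \emph{core} $G_c$ is the set of points $x$ such that
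\[
\dist(x,\{H^*\ne c\})\ge L\qquad\text{and}\qquad|f(x)|\le M_0\|f\|_{L^2(\PP_c)}\ \text{ for all affine }f .
\]
It is closed and convex. Let $\Sigma_c=\E_{\PP_c}zz^\T$. On the support of $\PP_c$, the second condition reads $z^\T\Sigma_c^+z\le M_0^2$. By Markov's inequality it fails with probability at most $\delta$. The measures $\nu_c(\cdot)=\PP(y=c,\ x\in\cdot\cap G_c)$ are therefore log-concave, with
\begin{equation}\label{eq:core}
\sum_c\nu_c(\R^P)\ge1-\err_L(H^*)-\delta .
\end{equation}
If $G_i$ and $G_j$ are nonempty, a hyperplane separates the disjoint convex sets $\{H^*=i\}$ and $\{H^*=j\}$. Hence there is a normalized affine $a^*$ with
\begin{equation}\label{eq:sep}
a^*\ge L\ \text{ on }G_i,\qquad -a^*\ge L\ \text{ on }G_j .
\end{equation}

\textbf{Step 2: Uniform convergence.} A cut at level $t_1$ or $t_1+4$ removes weight at least $\zeta$. So there are at most $1/\zeta$ such cuts, and each $D_c$ has at most $U=C+\lceil1/\zeta\rceil$ affine pieces. The algorithm stops after at most $N+1/\zeta+C^2$ rounds.

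Put $M_1=17c_1M_0/\zeta$ and $\iota=\zeta/(24M_1^4)\le\zeta/100$. Let $\mathcal F$ consist of all intersections of at most $U+1$ halfspaces with a set $\{|Q|\le s\}$ or $\{|Q|>s\}$, where $Q$ is a polynomial of degree at most two. The VC dimension of $\mathcal F$ is polynomial in $P$ and $U$. By the VC inequality \cite{VC}, a polynomial $N_0$ ensures that, with probability at least $1-\alpha/2$,
\begin{equation}\label{eq:vc}
\Big|\tfrac1N\#\{n:y_n=c,\ x_n\in F\cap G\}-\PP(y=c,\ x\in F\cap G)\Big|\le\iota
\end{equation}
for all $c$, all $F\in\mathcal F$ and $G\in\{G_c,\R^P\}$. From now on, fix such a clean sample and any admissible training set.

Let $I_c=\{n:y_n=c,\ x_n\in G_c\}$. We have
\[
h_{c,t}(x)=\int_0^\infty e^{-s}\,\mathbf 1_{\{D_c(x)\le s<t-a_c(x)\}}\,ds,\qquad \min\{Q^2,1\}=\int_0^1\mathbf 1_{\{|Q|>\sqrt s\}}\,ds .
\]
Consequently, in every round and for every $\phi$ of the form $1$, $\mathbf 1_{\{|Q|\le s\}}$ or $\min\{Q^2,1\}$,
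\begin{equation}\label{eq:uc}
\Big|\frac1N\sum_{n\in I_c}h_{c,t}(x_n)\phi(x_n)-\int h_{c,t}\,\phi\,d\nu_c\Big|\le\iota .
\end{equation}

Next, write $h_{c,t}=e^{-D_c}\big(1-e^{-(t-a_c-D_c)}\big)_+$. The map $s\mapsto(1-e^{-s})_+$ is nondecreasing and log-concave, and $t-a_c-D_c$ is concave in $(x,t)$. So $h_{c,t}(x)$ is jointly log-concave. By Lemma~\ref{lem:lc}, the nondecreasing function
\[
\mu_c(t)=\int h_{c,t}\,d\nu_c
\]
is log-concave in $t$.

\textbf{Step 3: Adversarial selections are regular.} The following lemma fixes the constant $K_0=408e\,(24ec_1)^4$.

\begin{lemma}\label{lem:sub}
Let $0\le q_n\le e\,h_{c,t}(x_n)/N$ for $n\in I_c$, and let $m'=\sum_nq_n$. Suppose $m'\ge\zeta/2$ and $\mu_c(t)\le6\Gamma m'$, where $\Gamma\ge1$. Then the distribution with mass $q_n/m'$ at $x_n$ is $K_0\Gamma^5$-regular.
\end{lemma}

\begin{proof}
Write $\mu=\mu_c(t)$. By \eqref{eq:uc}, $\mu\ge m'/e-\iota\ge\zeta/6$. The probability measure $\nu'=h_{c,t}\nu_c/\mu$ is log-concave and satisfies $\nu'\le(6/\zeta)\PP_c$. Let $\Sigma'=\E_{\nu'}zz^\T$, and let $\Sigma_q$ be the corresponding matrix for the distribution in the lemma.

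Apply Lemma~\ref{lem:lc}(ii) to $\PP_c$ with $s=\zeta/(12c_1)$. It gives $\|f\|_{L^2(\nu')}\ge\zeta\|f\|_{L^2(\PP_c)}/(17c_1)$ for all affine $f$. Hence $|f|\le M_1\|f\|_{L^2(\nu')}$ on $G_c$. Equivalently, each $x\in G_c$ has $z=(\Sigma')^{1/2}v$ for some $v$ with $\|v\|_2\le M_1$. It follows that $Q=z^\T Az-\tr(A\Sigma')$ satisfies $|Q|\le2M_1^2\|A\|_{\Sigma'}$ on $G_c$. By \eqref{eq:uc} and Lemma~\ref{lem:lc}(iii),
\begin{equation}\label{eq:var}
\sum_n\frac{q_n}{m'}Q(x_n)^2\le\frac e{m'}\big(16\mu+4M_1^4\iota\big)\|A\|^2_{\Sigma'}\le\frac{17e\mu}{m'}\|A\|^2_{\Sigma'}\le102e\,\Gamma\,\|A\|^2_{\Sigma'} .
\end{equation}
Now let $s=1/(24ec_1\Gamma)$, and let $f$ be affine with $\|f\|_{L^2(\nu')}=1$. By \eqref{eq:uc} and Lemma~\ref{lem:lc}(ii), the indices with $|f(x_n)|\le s$ have total $q$-weight at most $e(c_1s\mu+\iota)\le m'/2$. Thus $\Sigma_q\succeq(s^2/2)\Sigma'$, and so $\|A\|_{\Sigma'}^2\le4s^{-4}\|A\|^2_{\Sigma_q}$. The left side of \eqref{eq:var} bounds the variance of $z^\T Az$, which proves the lemma.
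\end{proof}

\textbf{Step 4: The potential.} An index $n$ is \emph{good} if $n\in I_{y_n}$, $\hy_n=y_n$ and $\|\hx_n-x_n\|\le1$. Otherwise it is \emph{bad}. An index $n\in I_{y_n}$ is \emph{missing} if it is bad or has been deleted. Let $B_c$ be the number of bad indices with $\hy_n=c$, divided by $N$, and let $B=\sum_cB_c$. By \eqref{eq:core} and \eqref{eq:vc},
\begin{equation}\label{eq:B}
B\le\eta+\err_L(H^*)+2\delta .
\end{equation}
Define the universal constants
\[
K_1=64000K_0,\qquad \theta=(24^5K_1)^{-1},\qquad K_2=18e\cdot12^5K_1,
\]
and the potentials
\[
\Psi=\sum_{n\text{ bad}}\omega_n+\frac1N\sum_{n\text{ missing}}e^{-D_{y_n}(x_n)},\qquad
\Phi=\Psi+\frac{K_2}C\sum_{i<j\text{ not closed}}(B_i+B_j).
\]
Initially $\Phi\le(2+K_2)B$, and $\Phi$ is always nonnegative. Deleting a bad index $n$ lowers $\Psi$ by $\omega_n$. Deleting a good one raises $\Psi$ by at most $e\omega_n$, because each $D_c$ is $1$-Lipschitz. The operation $\Cut(c,t)$ lowers $\Psi$ by
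\[
u_c(t)=\frac1N\sum_{\substack{n\text{ bad, active}\\ \hy_n=c}}h_{c,t}(\hx_n)+\frac1N\sum_{\substack{n\text{ missing}\\ y_n=c}}h_{c,t}(x_n),
\]
which is nondecreasing in $t$.

If $\|x-x'\|\le1$, then
\begin{equation}\label{eq:shift}
h_{c,t}(x')\le\big(e^{1-D_c(x)}-e^{a_c(x)-1-t}\big)_+=e\,h_{c,t+2}(x).
\end{equation}
Apply this in both directions to the good active indices, and use \eqref{eq:uc}. We obtain
\begin{equation}\label{eq:two}
m_c(t)\le u_c(t)+e\big(\mu_c(t+2)+\iota\big),\qquad \mu_c(t)\le u_c(t)+e\,m_c(t+2)+\iota .
\end{equation}

\textbf{Step 5: One random round.} Consider a round in case (b). Let $Z$ be the sum of the rates, and call the weight that a move removes its \emph{cost}. For the closing move and for each of the four cuts, rate times cost equals $1$. For the deletions, these products sum to at most $\theta/6$. So the expected cost of the round is at most $6/Z$. We claim that
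\begin{equation}\label{eq:drift}
\text{the expected decrease of $\Phi$ in the round is at least }\theta/(10Z).
\end{equation}

\emph{Case 1: the closing move or one of the four cuts lowers $\Psi$ by at least $\theta$ times its cost.} This move contributes at least $\theta/Z$ to the expected decrease. Only deletions can raise $\Phi$, and they contribute at least $-e\theta/(6Z)$. So \eqref{eq:drift} holds.

In the remaining cases, for both $c\in\{i,j\}$,
\begin{equation}\label{eq:unpaid}
u_c(t_1)<\theta m_c(t_1),\qquad u_c(t_1+4)<\theta m_c(t_1+4),\qquad u_c(t_0)<\theta\big(m_i(t_0)+m_j(t_0)\big).
\end{equation}
In particular, $\pi_c$ gives the bad indices mass $b_c<\theta$.

\emph{Case 2: \eqref{eq:unpaid} holds and a test rejects.} Let $c$ be the class whose vector $g$ is used. For good active $n$ with label $c$, put $q_n=h_{c,t_1}(\hx_n)/N$, and put $q_n=0$ on the rest of $I_c$. Then $m'=\sum_nq_n\ge m_c(t_1)/2\ge\zeta/2$. By \eqref{eq:shift}, $q_n\le e\,h_{c,t_1+2}(x_n)/N$. By \eqref{eq:two} and \eqref{eq:unpaid},
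\[
\mu_c(t_1+2)\le(\theta+e)\,m_c(t_1+4)+\iota\le3\Gamma_cm_c(t_1)\le6\Gamma_cm' .
\]
Lemma~\ref{lem:sub} shows that the clean positions, under $\pi_c$ conditioned on the good indices, are $(V_c/16)$-regular. By Lemma~\ref{lem:test}(ii), $g$ gives the good indices mass at most $1/10$. The expected decrease of $\Phi$ is therefore at least
\[
\frac\theta{6Z}\Big(\frac9{10}-\frac e{10}\Big)\ge\frac\theta{10Z}.
\]

\emph{Case 3: \eqref{eq:unpaid} holds and both tests accept.} There are no deletion moves. Both classes have good indices, so the function $a^*$ in \eqref{eq:sep} exists. Put $a_i^*=a^*$ and $a_j^*=-a^*$. Then
\[
a_i^*(\bar x_i)+a_j^*(\bar x_j)\le\|\bar x_i-\bar x_j\|\le2t_1+2 .
\]
Hence, for some $c\in\{i,j\}$, the function $f=a_c^*-t_1-1$ has $\E_{\pi_c}f\le0$. Fix this $c$, and write $m=m_c(t_1)$ and $\Gamma=\Gamma_c$.

We first bound $b_c$ from below. Good indices with label $c$ have $f(\hx_n)\ge(L-1)-t_1-1=1$. So $\E_{\pi_c}|f|\ge1/2$, and the negative part $f_-$ vanishes on the good indices. Lemma~\ref{lem:test}(i) and Cauchy-Schwarz give
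\[
\E_{\pi_c}f^2\le964V_c(\E_{\pi_c}|f|)^2\le964V_c\,(2\E_{\pi_c}f_-)^2\le4000V_c\,b_c\,\E_{\pi_c}f^2 .
\]
Thus $b_c\ge1/(K_1\Gamma^5)$. Since $b_c<\theta$ and $b_cm\le B_c$, we get
\begin{equation}\label{eq:steep}
\Gamma>24,\qquad m\le K_1\Gamma^5B_c .
\end{equation}

Next we transfer the steepness to the population. By \eqref{eq:two} and \eqref{eq:unpaid},
\[
\mu_c(t_1+6)\ge\frac{(1-\theta)\Gamma m}e-\iota\ge\frac{\Gamma m}4,\qquad \mu_c(t_1-2)\le(\theta+e)m+\iota\le3m .
\]
We have $t_0+2=(t_1-2)-8k$. Log-concavity of $\mu_c$, followed by \eqref{eq:steep}, yields
\[
\mu_c(t_0+2)\le\frac{\mu_c(t_1-2)^{k+1}}{\mu_c(t_1+6)^k}\le3m\Big(\frac{12}\Gamma\Big)^k\le3\cdot12^5K_1B_c\,2^{-(k-5)}\le\frac{3\cdot12^5K_1B_c}C .
\]

Finally we bound the cost of closing. By Lemma~\ref{lem:svm}(b), this cost is at most $3m_c(t_0)$. So \eqref{eq:unpaid} gives $u_c(t_0)\le m_c(t_0)/4$. Also $e\iota\le m_c(t_0)/4$. The first inequality of \eqref{eq:two} now shows that $m_c(t_0)\le2e\,\mu_c(t_0+2)$. Closing therefore costs at most $6e\,\mu_c(t_0+2)\le K_2B_c/C$. It lowers $\Phi$ by at least this amount, because the pair leaves the sum that defines $\Phi$. The expected decrease is at least $1/Z$. This completes the proof of \eqref{eq:drift}.

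\textbf{Step 6: Conclusion.} Conditionally on the past, the expected cost of each random round is at most $60/\theta$ times the expected decrease of $\Phi$. Rounds in case (a) do not raise $\Phi$, and together they cost at most $4\zeta\binom C2\le2\delta$. The number of rounds is bounded, so summing over them gives
\[
\E\Lambda\le\frac{60}\theta(2+K_2)B+2\delta .
\]
By Markov's inequality, the best run has $\Lambda$ at most twice this bound, except with probability $\alpha/2$. Together with \eqref{eq:B}, this proves the second assertion of the theorem.

For the first assertion, consider any run. An index that was deleted, or that has $D_{\hy_n}(\hx_n)>1$ at the end, has lost weight at least $(1-1/e)/N$. There are at most $2\Lambda N$ such indices. Hence at least $(1-\eta-2\Lambda)N$ indices satisfy $D_{y_n}(x_n)\le2$. By \eqref{eq:vc} with $G=\R^P$,
\[
\PP\big(D_y(x)\le2\big)\ge1-\eta-2\Lambda-C\iota\ge1-\eta-2\Lambda-\delta .
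\]
All pairs are closed, so $D_y\ge t_0-a_{yj}$ for every $j\ne y$. Thus $D_y(x)\le2$ implies $a_{yj}(x)\ge t_0-2=L/2$ for every $j\ne y$. Every point at distance less than $L/2$ from such an $x$ is classified as $y$. The running time is bounded in Appendix B. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
By Birkhoff's theorem, two uniform distributions on $N$ points have an optimal coupling given by a permutation. Number the training set accordingly. For each $r>0$, Markov's inequality shows that the hypothesis of Thm.~\ref{thm:margin} holds with
\[
\eta_r=\eps'L/r+\eps'/\kappa .
\]
Apply that theorem to every $r\in\{2^l\eps:0\le l\le\lceil\log_2(1/\delta)\rceil\}$, dividing $\alpha$ by the number of values. Let $(\widehat H_r,\Lambda_r)$ be the outputs. Return the classifier that minimizes
\[
\mathcal J_r=2\Lambda_r+(\eps'L+2\eps)/r .
\]
With probability at least $1-\alpha$, all conclusions of Thm.~\ref{thm:margin} hold. Lemma~\ref{lem:risk}(i) then gives, for every $r$ in the grid,
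\begin{equation}\label{eq:cert}
\Risk_\eps(\widehat H_r)\le\mathcal J_r+(\eps+\eps')/\kappa+\delta .
\end{equation}

Let $J=\OPT_\eps+\delta$. We may assume $J\le1$, since the claim is trivial otherwise. By Lemma~\ref{lem:risk}(ii), $\eps/\kappa\le J$, and some $H\in\mathcal H$ has $\err_{\eps/J}(H)\le J$. The grid contains a value $r\in(\eps/(2J),\eps/J]$. For this value, $\err_r(H)\le J$ and $\eta_r\le(2L+1)(\eps'/\eps)J$. Thm.~\ref{thm:margin} gives $\mathcal J_r=O\big((1+L\eps'/\eps)J\big)$. The other terms in \eqref{eq:cert} sum to at most $(2+\eps'/\eps)J$. Since $L=O(\log C)$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}
\begin{proof}
We use the following result of \cite{BGLR}, in the form used in \cite{ABSS}. Fix any $\lambda>1$. Given subsets $S_1,\dots,S_m$ of a finite set $\mathcal U$ and an integer $s\in[m]$, it is NP-hard to distinguish between two cases: some $s$ of the sets partition $\mathcal U$, or every cover of $\mathcal U$ uses at least $\lambda s$ sets. We take $\lambda=64K$, assuming without loss of generality that $K$ is a positive integer.

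\emph{The distribution.} Let $\mathbf e_0,\dots,\mathbf e_m$ be the standard basis of $\R^{m+1}$. Put $J=m+|\mathcal U|+1$ and $T=5J(m+1)$. The classes are $0,\dots,J$, and each class $j$ has a direction $v_j$.
\begin{itemize}
\item For $j\in[m]$, let $v_j=\mathbf e_j$. These classes are \emph{light}, and all others are \emph{heavy}.
\item The next $|\mathcal U|$ classes correspond to the elements $u\in\mathcal U$. They have directions $\mathbf e_0-\sum_{l:\,u\in S_l}\mathbf e_l$.
\item Let $v_0=v_J=0$.
\end{itemize}
Class $j$ is the law of $j\mathbf e_0+tv_j$ with $t$ uniform on $[-T,T]$, so Asm.~\ref{as} holds. Each light class has probability $\gamma$ and each heavy class has probability $\lambda s\gamma$, where $1/\gamma=m+(|\mathcal U|+2)\lambda s$. Set $\eps=\gamma/(2m+2)$, $\kappa=1$ and $\delta=\gamma$.

\emph{A partition gives a robust classifier.} Let $w_0=1$, and let $(w_1,\dots,w_m)$ be the indicator vector of the partition. The scores $j\,w^\T x-j^2/2$ select the class nearest to $w^\T x$. We have $w^\T v_j=0$ for all classes except $s$ light ones. Since $\|w\|_*\le m+1$, the margin error at scale $1/(2m+2)$ is at most $s\gamma$. By Lemma~\ref{lem:risk}(i), the worst-case error is at most $3s\gamma$.

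\emph{An accurate score classifier gives a small cover.} Suppose that affine scores $f_0,\dots,f_J$ have error less than $\lambda s\gamma/4$ under $\PP$. Say that a class is \emph{lost} if its conditional error is at least $1/4$. Then no heavy class is lost, and fewer than $\lambda s$ light classes are lost.

The points $0$ and $J\mathbf e_0$ are classified correctly. So $f=f_J-f_0$ satisfies $f(0)\le0<f(J\mathbf e_0)$, where the strict inequality comes from the tie rule. Let $w=\nabla f$, and scale all scores so that $w_0=1$. Then $f(J\mathbf e_0)\le J$ and $-f(0)\le J$. For any $j$, the functions $f_j-f_0$ and $f_j-f_J$ are at most $J$ at both $0$ and $J\mathbf e_0$. They are therefore at most $J$ at $j\mathbf e_0$.

Suppose class $j$ is not lost. Its decision region is convex, so it contains the points $j\mathbf e_0\pm(T/2)v_j$. Both $f_j-f_0$ and $f_j-f_J$ are nonnegative at these points. Their derivatives along $v_j$ thus have absolute value at most $2J/T$, which gives $|w^\T v_j|\le4J/T$.

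If an element $u$ belonged to no set whose class is lost, we would have
\[
1\le\Big|1-\sum_{l:\,u\in S_l}w_l\Big|+\sum_{l:\,u\in S_l}|w_l|\le(m+1)\frac{4J}T<1 .
\]
Hence the lost light classes form a cover with fewer than $\lambda s$ sets.

\emph{The reduction.} Draw samples with enough bits that rounding costs at most $\eps/\log C$, and run the supposed algorithm with $\alpha=1/10$. If a partition exists, then with probability at least $9/10$ the output has error at most $2K(3s\gamma+\gamma)\le8Ks\gamma$. In the other case, every score classifier has error at least $16Ks\gamma$. The error of the output can be computed exactly by intersecting each segment with its decision region. This decides an NP-hard problem in randomized polynomial time.
\end{proof}

\section{Appendix B: Additional Time Complexity Details}

Alg.~\ref{alg} has at most $N+1/\zeta+C^2$ rounds, and $\log R$ is polynomial in the length of the input. It remains to bound the work in one round.

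\textbf{The SVM step.} The proof of Lemma~\ref{lem:svm} uses $O(\log(R/\zeta))$ bisection steps. Each step either evaluates $\chi$ or minimizes a convex Lipschitz function over $\mathcal A$ to accuracy $\zeta^2/(128R^2)$. The ellipsoid method does the latter in polynomial time \cite{GLS}.

\textbf{The test.} Let $\bar x$ be the mean of $\pi$. We have $S\succeq(\bar x,1)(\bar x,1)^\T+I/P$, so
\[
\hz_n^\T S^{-1}\hz_n\le1+P\|\hx_n-\bar x\|_2^2\le1+4P^2R^2 .
\]
The choice $E_n=\hz_n\hz_n^\T$ then shows that
\[
\|q\|_1\le\vartheta(|q|)\le(1+4P^2R^2)^2\|q\|_1 .
\]
The second condition in \eqref{eq:sdp} says that the $q$-weighted second moment of the vectors $\mathrm{vec}(S^{-1/2}E_nS^{-1/2})$ is at most $tV$ times the identity. By a Schur complement, this is a linear matrix inequality. Hence $\vartheta(q)$ is the value of an explicit convex program of polynomial size.

Since $\vartheta$ is Lipschitz, we may raise all entries of $q$ to an exponentially small positive value before evaluating it. After $t$ is bounded, the feasible set then has inner and outer radii of polynomial bit length. So $\vartheta$ can be evaluated to polynomially many bits in polynomial time, which gives a weak membership oracle for its unit ball. For a centered convex body with known inner and outer radii, such an oracle yields polynomial-time weak linear optimization over the polar body \cite[Secs.~4.3--4.4]{GLS}. Shrinking an approximate optimizer slightly and taking absolute values of its entries gives the vector $\psi$.

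\textbf{Precision.} The state of the algorithm consists of a set of indices and rational affine functions, and it is stored exactly. No exact comparison of real numbers is needed. Each bisection may stop as soon as $|\chi|\le\zeta$ is certified, the two cases of Lemma~\ref{lem:svm} overlap on $[3\zeta,4\zeta]$, and the test has a gap between its thresholds. The rates sum to at least $1$. Since $\pi_{c,n}/\omega_n\le1/\zeta$, each rate is at most polynomial in $P$, $R$ and $1/\zeta$. Polynomially many bits therefore suffice to sample each move with exponentially small error in total variation, and this error is absorbed in $\alpha$.

\end{document}
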